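# Nonlinear dimension reduction at the Johnson–Lindenstrauss rate in the intrinsic dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Random projection preserves the distances among $n$ points up to a factor $1\pm\varepsilon$ in $O(\varepsilon^{-2}\log n)$ dimensions. In this paper we show that $\log n$ can be replaced by the doubling dimension $m$ of the data if the map preserves a fixed power $\alpha\in(0,1)$ of the distances. The target dimension $O_\alpha(m/\varepsilon^2)$ depends on neither the number of points nor the ambient dimension, and it is optimal up to the constant unless $\varepsilon$ is exponentially small in $m$. The best previous bound was $O_\alpha(\varepsilon^{-3}\log(1/\varepsilon)\,m\log(m/\varepsilon))$. The case of constant $\varepsilon$ gives a positive answer to the sharp Lang–Plaut problem for snowflakes. We extend the result to feature maps that preserve Laplace and Matérn kernel distances with relative error.

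## 1 Introduction

Data in machine learning often have many coordinates but few degrees of freedom. A standard measure of this is the doubling dimension. A subset $X$ of Hilbert space has doubling dimension at most $m$ if every ball of $X$ can be covered by $2^m$ balls of $X$ of half the radius. A basic question for nonlinear dimension reduction is whether about $m$ coordinates suffice to represent such data faithfully.

The lemma of Johnson and Lindenstrauss (1984) gives $O(\varepsilon^{-2}\log n)$ coordinates for $n$ points, and Larsen and Nelson (2017) showed that this is optimal for general sets. Lang and Plaut (2001) and Gupta et al. (2003) asked whether distortion and dimension can both be bounded in terms of $m$ alone. A recent counterexample shows that they cannot (OpenAI, 2026). The natural relaxation is to preserve the *snowflake* distance $\|x-y\|^\alpha$ for a fixed $0<\alpha<1$. This is an increasing function of the distance, so it keeps nearest neighbors and all other comparisons of distances.

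Assouad (1983) showed that snowflakes of doubling spaces embed in finite dimension. Naor and Neiman (2012) obtained dimension $O(m)$, with a distortion that grows with $m$. Distortion $1+\varepsilon$ was achieved for the line by Kahane (1981) and Talagrand (1992). Gottlieb and Krauthgamer (2011) achieved it for all doubling subsets of Hilbert space, in dimension $\tilde O(m^2/\varepsilon^4)$. Bartal, Recht and Schulman (2011) improved this to $O(\varepsilon^{-3}\log(1/\varepsilon)\,m\log(m/\varepsilon))$ for fixed $\alpha$ (see arXiv:2612.44237 for this form of their bound), and we know of no better result. This leaves open the correct power of $\varepsilon$. It also leaves open whether $O(m)$ dimensions suffice even for distortion $O(1)$, which Naor and Ren (2026) call the sharp version of the Lang–Plaut problem for snowflakes.

In this paper we answer both questions. Let $0<\alpha<1$, $0<\varepsilon<1$ and $m\ge1$. We prove that every subset $X$ of Hilbert space with doubling dimension at most $m$ admits a map $F:X\to\mathbb R^k$ with

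$$
(1-\varepsilon)\|x-y\|^{2\alpha}\le\|F(x)-F(y)\|^2\le(1+\varepsilon)\|x-y\|^{2\alpha}\qquad\text{for all }x,y\in X, \tag{1}
$$

as soon as $k\ge C_\alpha m/\varepsilon^2$. We then extend this to Laplace and Matérn kernel distances, and finally prove a matching lower bound.

The difficulty is already visible on the line. A random walk in $\mathbb R^k$ satisfies Eq. 1 with $\alpha=1/2$ and $\varepsilon\approx k^{-1/2}$ for a typical pair of times, but a long walk always contains atypical stretches. The earlier $1+\varepsilon$ embeddings of doubling sets avoid such failures by a union bound over large clusters, which costs a factor $\log(m/\varepsilon)$. We instead let a Gaussian map fail and then repair it. Gaussian isoperimetry shows that each local failure is cured by a correction of small Frobenius norm. Such a correction is noticeable on only a few small balls, so different repairs can be kept apart.

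The use of Gaussian kernels goes back to Schoenberg (1938). Our reduction to single scales follows Assouad, Gottlieb and Krauthgamer, and Bartal et al., except that all scales share the same coordinates. Repairing isolated clusters of failures is in the spirit of Beck (1991) and of the hierarchical error correction of Gács (1986). The lower bound adapts the encoding argument of Larsen and Nelson.

## 2 Embedding a single scale

### 2.1 Preliminaries

Let $X$ be a finite subset of Euclidean space with doubling dimension at most $m\ge1$. Balls $B(p,R)$ are closed subsets of $X$ with centers in $X$. A ball of radius $R$ is covered by at most $(2R/\rho)^m$ balls of radius $\rho\le R$. We fix a target dimension $k$ and set

$$\eta=\sqrt{m/k}.$$

For distinct $x,y\in X$ and any map $f$ on $X$ we write $t=\|x-y\|$, $\bar t=\min(t,1)$ and $f_{xy}=f(x)-f(y)$.

Let $\nu$ be a probability measure on $[1,2]$. The kernel

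$$K(z)=\int e^{-\|z\|^2/2s^2}\,d\nu(s)$$

is positive definite, so there is a map $\Phi:X\to\mathbb R^D$ with $\langle\Phi(x),\Phi(y)\rangle=K(x-y)$. It satisfies $\|\Phi(x)\|=1$ and $\|\Phi_{xy}\|\le\min(t,2)$.

We also fix $\beta\in(0,1)$ and a map $h:X\to\mathbb R^k$ with

$$\|h_{xy}\|\le t^\beta\qquad\text{whenever }t\le1. \tag{2}$$

Later $h$ will hold the coarser scales. We seek $f:X\to\mathbb R^k$ whose increments have the same lengths as those of $\Phi$ and are orthogonal to those of $h$. We measure the error by

$$
\operatorname{err}_f(x,y)=\max\left\{\frac{\big|\|f_{xy}\|-\|\Phi_{xy}\|\big|}{\bar t^{\,\beta}},\ \frac{|\langle f_{xy},h_{xy}\rangle|}{\bar t^{\,\beta}\max(\bar t^{\,\beta},\|h_{xy}\|)}\right\}.
$$

For $U\subset X$ define the seminorm $[f]_U=\max_{x\ne y\in U}\|f_{xy}\|/\bar t$, with value zero if $U$ has no such pair. Since $\bar t\le\bar t^{\,\beta}$,

$$|\operatorname{err}_f(x,y)-\operatorname{err}_{f'}(x,y)|\le[f-f']_U\qquad\text{for }x,y\in U. \tag{3}$$

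Throughout this section, constants depend only on $\beta$.

Let $G$ be a $k\times D$ matrix with independent $N(0,1/k)$ entries. For a finite set $V$ let $\operatorname{gw}(V)=\mathbb E\max_{v\in V}|\langle g,v\rangle|$, where $g$ is a standard Gaussian vector. We use four standard facts (Vershynin, 2018, Theorems 9.1.1, 8.7.1, 8.1.3 and 5.2.1). Suppose $V\subset\mathbb R^D$ and $W\subset\mathbb R^k$ are finite, contain $0$, and lie in the ball of radius $2$. The matrix deviation inequality and Chevet's inequality give

$$
\mathbb E\max_{v\in V}\big|\|Gv\|-\|v\|\big|+\mathbb E\max_{v\in V,\,w\in W}|\langle Gv,w\rangle|\le C\,\frac{\operatorname{gw}(V)+\operatorname{gw}(W)}{\sqrt k}. \tag{4}
$$

Dudley's inequality gives $\operatorname{gw}(V)\le C\int_0^2\sqrt{\log\mathcal N(V,u)}\,du$, where $\mathcal N$ is the covering number. Lastly, if a closed set of matrices $\mathcal A$ has probability at least $1/2$, Gaussian isoperimetry gives

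$$\Pr[\operatorname{dist}_F(G,\mathcal A)>a]\le e^{-ka^2/2}, \tag{5}$$

where the distance is in the Frobenius norm.

### 2.2 A Gaussian matrix is accurate on any one ball

Fix $p\in X$ and $R\ge3$, and put $\theta=\min(\beta,1-\beta)/2$. To each pair of distinct points of $B(p,R)$ associate the vectors

$$
v=\frac{\Phi_{xy}}{\bar t^{\,\beta+\theta}},\qquad w=\frac{\bar t^{\,\theta}\,h_{xy}}{\max(\bar t^{\,\beta},\|h_{xy}\|)}.
$$

Both have norm at most $2\bar t^{\,\theta}$, and

$$\operatorname{err}_{G\Phi}(x,y)\le\big|\|Gv\|-\|v\|\big|+|\langle Gv,w\rangle|.$$

Let $V$ and $W$ be the sets of these vectors, with $0$ added.

We bound their covering numbers at radius $u\le1/2$. Pairs with $2\bar t^{\,\theta}\le u$ give vectors within $u$ of $0$. The remaining pairs have $\bar t\ge(u/2)^{1/\theta}$. In that range $v$ and $w$ are Lipschitz functions of $(\Phi_{xy},h_{xy},t)$ with constant at most $u^{-C}$. For $w$ this uses the fact that $z/\max(b,\|z\|)$ is the projection of $z/b$ onto the unit ball.

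Cover $B(p,R)$ by balls of radius $\rho\le1/2$. If two pairs have their endpoints in the same two balls, then $\Phi_{xy}$ and $t$ differ by at most $4\rho$ between them. By Eq. 2, $h_{xy}$ differs by at most $2(2\rho)^\beta$. Taking $\rho$ to be a sufficiently high power of $u$, we find that both sets have

$$\log\mathcal N\le\log\big(1+(2R/\rho)^{2m}\big)\le Cm\log(R/u).$$

Hence $\operatorname{gw}(V)+\operatorname{gw}(W)\le C\sqrt{m\log R}$. By Eq. 4 and Markov's inequality, there is a constant $C_1$ such that, with probability at least $3/4$,

$$\operatorname{err}_{G\Phi}(x,y)\le C_1\eta\sqrt{\log R}\qquad\text{for all distinct }x,y\in B(p,R). \tag{6}$$

For constant $R$ this is the accuracy we want. The rest of the section obtains it on all balls at once.

### 2.3 A hierarchy of good matrices

Fix an absolute constant $R_0\ge4$ so large that every $R\ge R_0$ satisfies

$$
200\lceil18\log^2R\rceil^2\le R,\qquad \sup_{\rho\ge R-2}(1+\rho^2)e^{-\rho^2/8}\le\frac1R. \tag{7}
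$$

For $r\ge0$ set

$$
R_{r+1}=R_r^2,\qquad \ell_r=\log R_r,\qquad a_r=3\eta\sqrt{\ell_r},\qquad \delta_r=\frac{\eta}{\sqrt{\ell_r}},\qquad N_r=\lceil18\ell_r^2\rceil.
$$

Let $\mathcal E_r(p)$ be the set of matrices $G$ for which $\operatorname{err}_{G\Phi}\le2C_1\eta\sqrt{\ell_r}$ on all pairs in $B(p,R_r)$. Define closed sets by $\mathcal G_0(p)=\mathcal E_0(p)$ and

$$
\mathcal G_{r+1}(p)=\mathcal E_{r+1}(p)\cap\Big\{G:\ \operatorname{dist}_F\Big(G,\bigcap_{q\in B(p,R_{r+1})}\mathcal G_r(q)\Big)\le a_r\Big\}. \tag{8}
$$

Thus, for a matrix in $\mathcal G_{r+1}(p)$, one small correction gives membership at level $r$ throughout $B(p,R_{r+1})$.

We estimate by induction the probability of

$$\mathcal A_r(p)=\bigcap_{q\in B(p,2R_{r+1})}\mathcal G_r(q).$$

All the balls $B(q,R_r)$ involved lie in $B(p,3R_r^2)$, and $\log(3R_r^2)\le4\ell_r$. So by Eq. 6, at every level the conditions $\mathcal E_r(q)$ hold simultaneously with probability at least $3/4$. In particular $\Pr[\mathcal A_0(p)]\ge1/2$.

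Suppose that $\Pr[\mathcal A_r(z)]\ge1/2$ for all $z$. Cover $B(p,2R_{r+2})$ by at most $(4R_r^2)^m\le e^{3m\ell_r}$ balls $B(z,R_{r+1})$. If $G$ is within $a_r$ of $\mathcal A_r(z)$, then the distance condition in Eq. 8 holds at every $p'\in B(z,R_{r+1})$, because $B(p',R_{r+1})\subset B(z,2R_{r+1})$. By Eq. 5, the probability that this fails for some center $z$ is at most

$$e^{3m\ell_r}e^{-9m\ell_r/2}\le1/4.$$

Adding the failure probability $1/4$ of the conditions $\mathcal E_{r+1}$ completes the induction. We conclude that

$$\Pr[\mathcal A_r(p)]\ge1/2\qquad\text{for all }r\ge0\text{ and }p\in X. \tag{9}$$

### 2.4 Small corrections are confined to a few balls

Fix $r$ and drop it from $R_r$, $a_r$, $\delta_r$ and $N_r$. A *test vector* at $x$ is either $\Phi(x)$ or a vector $\Phi_{xy}/t$ with $0<t\le1$. Test vectors have norm at most $1$.

The inner product of test vectors at $x$ and $x'$ is an average of values of $K$, or of its first or second derivatives in unit directions. These are evaluated at points of norm at least $\|x-x'\|-2$. At a point of norm $\rho$ they are all bounded in absolute value by $(1+\rho^2)e^{-\rho^2/8}$. By Eq. 7, test vectors at points more than $R$ apart therefore have inner product at most $1/R$ in absolute value.

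Let $\Delta$ be a matrix with $\|\Delta\|_F\le a$. Let $I(\Delta)$ be the set of points of $X$ that have a test vector $v$ with $\|\Delta v\|>\delta$. Suppose $I(\Delta)$ contained $N$ points pairwise more than $R$ apart, with such vectors $v_1,\dots,v_N$. Their Gram matrix would have operator norm at most $1+N/R\le2$, so

$$N\delta^2<\sum_i\|\Delta v_i\|^2\le2\|\Delta\|_F^2\le18\ell_r^2\delta^2.$$

This contradicts the definition of $N$. Taking a maximal separated subset, we obtain

$$I(\Delta)\text{ is covered by at most }N\text{ balls of radius }R. \tag{10}$$

The number $N$ does not depend on $m$, which is why no factor $\log m$ will appear.

Away from $I(\Delta)$ the correction can be switched off cheaply. Let $\chi:X\to[0,1]$ be 1-Lipschitz and let $x,y\notin I(\Delta)$. If $t\le1$, then

$$\|(\chi\Delta\Phi)_{xy}\|\le\|\Delta\Phi_{xy}\|+t\|\Delta\Phi(y)\|\le2\delta t.$$

If $t>1$, the same increment is at most $\|\Delta\Phi(x)\|+\|\Delta\Phi(y)\|\le2\delta$. Thus

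$$[\chi\Delta\Phi]_U\le2\delta\qquad\text{whenever }U\cap I(\Delta)=\emptyset. \tag{11}$$

### 2.5 Repairing one level

Call a map $f:X\to\mathbb R^k$ *$(r,\gamma)$-good at $p$* if $[f-G\Phi]_{B(p,R_r)}\le\gamma$ for some $G\in\mathcal G_r(p)$. The matrix may depend on $p$, and the property depends only on the values of $f$ on $B(p,R_r)$.

Suppose $f$ is $(r+1,\gamma)$-good at every point. We keep the abbreviations of Section 2.4. By Eq. 8, for each $p$ there are matrices $\Delta_p$ and $G_p$ with

$$
\|\Delta_p\|_F\le a,\qquad G_p\in\bigcap_{q\in B(p,R^2)}\mathcal G_r(q),\qquad [f+\Delta_p\Phi-G_p\Phi]_{B(p,R^2)}\le\gamma.
$$

Applying Eq. 11 to $1-\chi$ gives the following observation.

> $(\ast)$ Let $\|q-p\|\le R^2/2$ and let $\chi:X\to[0,1]$ be 1-Lipschitz. If $\chi=1$ on $B(q,R)$, or if $B(q,R)$ misses $I(\Delta_p)$, then $f+\chi\Delta_p\Phi$ is $(r,\gamma+2\delta)$-good at $q$.

Let $Z$ be the set of points at which $f$ is not $(r,\gamma+2\delta)$-good. By $(\ast)$ with $\chi=0$ and by Eq. 10, each set $Z\cap B(p,R^2/2)$ is covered by $N$ balls of radius $2R$.

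We first show that $Z$ splits into bounded clusters. Put $L=30NR$, so that $(2N+1)L\le R^2/2$ by Eq. 7. Join two points of $Z$ when their distance is at most $L$. Let $T$ be a connected component and choose $p_T\in T$.

Suppose a path from $p_T$ leaves $B(p_T,2NL)$, and stop it at its first point outside. The stopped path lies in $Z\cap B(p_T,R^2/2)$, so the distances of its points from $p_T$ lie in $N$ intervals of length $4R$. Every number in $[0,2NL]$ is within $L/2$ of one of these distances. This gives $2NL\le N(4R+L)$, which is false. Hence $T\subset B(p_T,2NL)$.

We next find a place to cut off the correction for $T$. Let $u_T(x)=\operatorname{dist}(x,T)$. By Eq. 10, the set $u_T(I(\Delta_{p_T}))$ lies in $N$ intervals of length $2R$. The numbers $\sigma$ for which $[\sigma,\sigma+5R]$ meets this set have measure at most $7NR$. So we can choose $\sigma_T\in[0,8NR]$ such that

$$\{x:\ \sigma_T\le u_T(x)\le\sigma_T+5R\}\cap I(\Delta_{p_T})=\emptyset. \tag{12}$$

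Since $\sigma_T+5R<L/2$ and distinct components are more than $L$ apart, the sets $U_T=\{u_T\le\sigma_T+5R\}$ are pairwise disjoint. Let $\chi_T$ equal $1$ where $u_T\le\sigma_T+2R$, equal $0$ where $u_T\ge\sigma_T+3R$, and be linear in $u_T$ in between. Define

$$f'=f+\sum_T\chi_T\,\Delta_{p_T}\Phi.$$

At most one term of the sum is nonzero at any point, so $\|f'(x)-f(x)\|\le a$.

It remains to check $f'$ at an arbitrary point $q$. Suppose first that $u_T(q)\le\sigma_T+4R$ for some $T$. Then $B(q,R)\subset U_T$, so $f'=f+\chi_T\Delta_{p_T}\Phi$ on this ball. Also $\|q-p_T\|\le(2N+1)L\le R^2/2$. If $u_T(q)\le\sigma_T+R$, then $\chi_T=1$ on the ball. Otherwise the ball misses $I(\Delta_{p_T})$ by Eq. 12. In both cases $(\ast)$ applies. If there is no such $T$, then $q\notin Z$ and $f'=f$ on $B(q,R)$.

We have shown that *if $f$ is $(r+1,\gamma)$-good everywhere, then some $f'$ with $\max_x\|f'(x)-f(x)\|\le a_r$ is $(r,\gamma+2\delta_r)$-good everywhere.*

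### 2.6 Descending the hierarchy

Choose $r_*$ with $R_{r_*}\ge\operatorname{diam}X$. By Eq. 9 some matrix $G$ lies in $\mathcal G_{r_*}(q)$ for every $q$, so $f^{(r_*)}=G\Phi$ is $(r_*,0)$-good everywhere. Repeated repair produces maps $f^{(r)}$, for $r=r_*-1,\dots,0$, each of which is $(r,\gamma)$-good everywhere with

$$\gamma=2\sum_{i\ge0}\delta_i\le C\eta.$$

Set $f=f^{(0)}$. Given distinct $x$ and $y$, let $r$ be the least index with $t\le R_r$. Goodness at $x$ and Eq. 3 give

$$\operatorname{err}_{f^{(r)}}(x,y)\le2C_1\eta\sqrt{\ell_r}+\gamma.$$

If $r=0$, this bounds $\operatorname{err}_f(x,y)$ by $C\eta$. If $r\ge1$, then $\bar t=1$ and $\ell_r\le2\log t$. Replacing $f^{(r)}$ by $f$ then changes the error by at most $2\sum_{i<r}a_i\le C\eta\sqrt{\ell_r}$.

This proves the single-scale result. *For every $X$, $k$, $\nu$ and every $h$ satisfying Eq. 2, there is a map $f:X\to\mathbb R^k$ such that*

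$$\operatorname{err}_f(x,y)\le C_2\sqrt{\frac mk\,\log(e+\|x-y\|)}\qquad\text{for all distinct }x,y\in X, \tag{13}$$

*where $C_2$ depends only on $\beta$.*

## 3 Generalizations to many scales

### 3.1 Superposition of scales

Fix $\alpha\in(0,1)$, take $\beta=(1+\alpha)/2$, and assume $k\ge m$, so that $\eta\le1$. From now on constants depend only on $\alpha$. For a nonincreasing function $\psi:(0,\infty)\to(0,1]$ let

$$d\mu(s)=s^{2\alpha-1}\psi(s)\,ds,\qquad \varphi(t)=2\int_0^\infty\big(1-e^{-t^2/2s^2}\big)\,d\mu(s).$$

We construct a map whose squared distances approximate $\varphi(t)$.

For $j\in\mathbb Z$, let $\varphi_j$ be the part of this integral over $[2^j,2^{j+1}]$, and let $c_j^2=\mu([2^j,2^{j+1}])$. Since $\psi$ is nonincreasing and at most $1$,

$$c_j\le C2^{\alpha j},\qquad c_i\le2^{\alpha(i-j)}c_j\quad\text{for }i\ge j. \tag{14}$$

Let $\nu_j$ be the restriction of $\mu$ to $[2^j,2^{j+1}]$, rescaled to a probability measure on $[1,2]$. The map $\Phi$ associated with $\nu_j$ on the set $2^{-j}X$ satisfies $c_j^2\|\Phi_{xy}\|^2=\varphi_j(t)$, where $t$ still denotes the distance in $X$. For a given pair write

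$$b_j=c_j\min(2^{-j}t,1)^\beta,\qquad \lambda_j=\sqrt{\log(e+2^{-j}t)},$$

and note that $\sqrt{\varphi_j(t)}\le2b_j$.

Fix $J$. We choose maps $F^J,F^{J-1},\dots,F^{-J}$ from $X$ to $\mathbb R^k$, in this order. With $H^j=\sum_{j<i\le J}F^i$, they will satisfy

$$\Big|\|F^j_{xy}\|-\sqrt{\varphi_j(t)}\Big|\le C_2\eta\lambda_jb_j, \tag{15}$$

$$|\langle F^j_{xy},H^j_{xy}\rangle|\le C_2\eta\lambda_jb_j\max(C_3b_j,\|H^j_{xy}\|), \tag{16}$$

where $C_3=(2+2C_2)\sum_{i\ge1}2^{-(\beta-\alpha)i}$.

Suppose the maps with $i>j$ have been chosen, and consider a pair with $t\le2^j$. For $i>j$ we have $\lambda_i\le2$, and Eq. 14 gives $b_i\le2^{-(\beta-\alpha)(i-j)}b_j$. By Eq. 15, $\|H^j_{xy}\|\le C_3b_j$. Therefore $h=H^j/(C_3c_j)$, viewed as a map on $2^{-j}X$, satisfies Eq. 2. Take $f$ from Eq. 13 and set $F^j=c_jf$. The two parts of the error bound are exactly Eqs. 15 and 16.

Now let $F=\sum_{|j|\le J}F^j$, so that

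$$\|F_{xy}\|^2=\sum_{|j|\le J}\Big(\|F^j_{xy}\|^2+2\langle F^j_{xy},H^j_{xy}\rangle\Big).$$

Put $S_0=\sum_{j\in\mathbb Z}b_j$ and $S_1=\sum_{j\in\mathbb Z}\lambda_jb_j$. Splitting at $2^j=t$ and using $0<\alpha<\beta$ gives

$$S_0\le S_1\le C\sum_{2^j<t}2^{\alpha j}\lambda_j+C\sum_{2^j\ge t}2^{\alpha j}(2^{-j}t)^\beta\le Ct^\alpha. \tag{17}$$

By Eq. 15, each of $b_j$, $\sqrt{\varphi_j(t)}$, $\|F^j_{xy}\|$ and $\|H^j_{xy}\|$ is at most $C(S_0+\eta S_1)$. So by Eqs. 15 and 16, the $j$th term in the expansion of $\|F_{xy}\|^2$ differs from $\varphi_j(t)$ by at most $C\eta\lambda_jb_j(S_0+\eta S_1)$.

We sum over $j$ and let $J\to\infty$. After translating each $F$ to vanish at a fixed point, the maps are bounded on the finite set $X$, so a subsequence converges. Its limit $F:X\to\mathbb R^k$ satisfies

$$\big|\|F_{xy}\|^2-\varphi(t)\big|\le C\eta S_1(S_0+\eta S_1)\qquad\text{for all distinct }x,y\in X. \tag{18}$$

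The same conclusion holds for an infinite subset $X$ of Hilbert space, with a larger constant. Its finite subsets have doubling dimension at most $2m$. Once the value at one point is fixed, Eq. 18 confines every other value to a compact ball, and each constraint is closed. Tychonoff's theorem then gives a map on all of $X$.

### 3.2 Snowflake distances

Take $\psi=1$. Substituting $s\mapsto ts$ gives $\varphi(t)=\varphi(1)t^{2\alpha}$, and $0<\varphi(1)<\infty$ because $0<\alpha<1$. By Eqs. 17 and 18, the error is at most $C\eta t^{2\alpha}$. Dividing $F$ by $\sqrt{\varphi(1)}$ gives our main result.

*Let $0<\alpha<1$, and let $X$ be a subset of Hilbert space with doubling dimension at most $m\ge1$. For every integer $k\ge m$ there is a map $F:X\to\mathbb R^k$ with*

$$\left|\frac{\|F(x)-F(y)\|^2}{\|x-y\|^{2\alpha}}-1\right|\le C_\alpha\sqrt{\frac mk}\qquad\text{for all distinct }x,y\in X. \tag{19}$$

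*In particular, Eq. 1 holds with $k=O_\alpha(m/\varepsilon^2)$.*

For $\alpha=1/2$, squared distances in the image approximate the original distances. Thus $O(m/\varepsilon^2)$ coordinates preserve the order of any two distances whose ratio exceeds $1+\varepsilon$. A nearest neighbor in the image is then a $(1+\varepsilon)$-approximate nearest neighbor in $X$. Since $X$ may be infinite, one map serves the entire support of a data distribution.

### 3.3 Laplace and Matérn kernels

Random Fourier features (Rahimi and Recht, 2007) preserve the Gaussian kernel distance with relative error (Chen and Phillips, 2017). For Laplace kernels no bounded number of them does so at all small distances (Cheng et al., 2023; arXiv:2612.50511). Our construction covers the Euclidean Laplace kernel.

Take $\psi(s)=e^{-s^2/2}$. Then $\mu$ has finite total mass $|\mu|$, and

$$\mathcal K_\alpha(t)=\frac1{|\mu|}\int_0^\infty e^{-t^2/2s^2}\,d\mu(s)$$

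is the Matérn kernel of smoothness $\alpha$. The case $\alpha=1/2$ is the Laplace kernel $e^{-t}$. The squared kernel distance is $2-2\mathcal K_\alpha(t)=\varphi(t)/|\mu|$.

Restricting the integral to $s\le\bar t$ shows that $\varphi(t)\ge c\,\bar t^{\,2\alpha}$. For $t\le1$, Eqs. 17 and 18 therefore give relative error $C\eta$. For $t>1$, the bound $c_j\le C2^{\alpha j}e^{-4^j/4}$ gives $S_0\le C$ and $S_1\le C\sqrt{\log(e+t)}$. The relative error is then at most $C\eta\sqrt{\log(e+t)}$, provided $\eta\sqrt{\log(e+t)}\le1$.

*Consequently, if $X$ has doubling dimension at most $m$ and diameter at most $M$, there is a feature map $F:X\to\mathbb R^k$ with*

$$
\left|\frac{\|F(x)-F(y)\|^2}{2-2\mathcal K_\alpha(\|x-y\|)}-1\right|\le\varepsilon\quad\text{for all distinct }x,y\in X,\qquad k=O_\alpha\!\left(\frac{m\log(e+M)}{\varepsilon^2}\right). \tag{20}
$$

## 4 Comparison to the best possible embedding

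We now show that the dimension in Eq. 1 cannot be reduced. Let $2^{-m/10}\le\varepsilon\le\alpha/40$, and put

$$d=\lfloor2^{m/3}\rfloor,\qquad \kappa=\big\lfloor(\alpha/(20\varepsilon))^2\big\rfloor.$$

Then $\kappa\ge4$ and $\log(d/\kappa)\ge cm$. For a set $S\subset\{1,\dots,d\}$ of size $\kappa$, let $y_S=\kappa^{-1/2}\sum_{i\in S}e_i$. To each list of $d^2$ such sets associate the point set consisting of $0,e_1,\dots,e_d$ and the corresponding vectors $y_S$. It has at most $d^3\le2^m$ points, so its doubling dimension is at most $m$.

Suppose every such point set has a map into $\mathbb R^k$ satisfying Eq. 1, translated so that $F(0)=0$. By polarization, $\langle F(e_i),F(y_S)\rangle$ is within $2\varepsilon$ of $b+g\mathbf 1_{\{i\in S\}}$, where

$$
b=1-2^{\alpha-1},\qquad g=2^{\alpha-1}\big(1-(1-\kappa^{-1/2})^\alpha\big)\ge\frac{\alpha}{2\sqrt\kappa}\ge10\varepsilon.
$$

Round each $F(e_i)$ to a fixed $\varepsilon/2$-net of the ball of radius $2$ in $\mathbb R^k$, of size at most $(9/\varepsilon)^k$. Let $A$ be the $d\times k$ matrix with the rounded vectors as rows. There are at most $(9/\varepsilon)^{kd}$ possible matrices.

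Say that $A$ *realizes* $S$ if its range contains a vector within $3\varepsilon$ of $b\mathbf 1+g\mathbf 1_S$ in the maximum norm. Every set in the list is realized, by the vector $AF(y_S)$. Vectors that realize distinct sets are between $0.4g$ and $1.6g$ apart in this norm. The range has dimension at most $k$, so a volume comparison shows that one matrix realizes at most $9^k$ sets. Counting lists gives

$$\binom d\kappa^{d^2}\le(9/\varepsilon)^{kd}\,9^{kd^2}.$$

Since $\log(9/\varepsilon)\le Cd$, taking logarithms yields $\kappa\log(d/\kappa)\le Ck$.

*Therefore, whenever $2^{-m/10}\le\varepsilon\le\alpha/40$, there is a set of doubling dimension at most $m$ for which Eq. 1 requires*

$$k\ge c_\alpha\,m/\varepsilon^2. \tag{21}$$

For the Matérn kernel, $\varphi(t)/t^{2\alpha}$ tends to a positive constant as $t\to0$. Shrinking these point sets shows that the factor $m/\varepsilon^2$ in Eq. 20 is also necessary.

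## 5 Conclusions

We have shown that $O_\alpha(m/\varepsilon^2)$ coordinates preserve the $\alpha$-snowflake of any subset of Hilbert space with doubling dimension $m$, and that this many are needed when $2^{-m/10}\le\varepsilon\le\alpha/40$. This is the Johnson–Lindenstrauss rate with the intrinsic dimension in place of $\log n$. The same construction gives relative error features for Laplace and Matérn kernels. Our proof establishes existence and, unlike that of Gottlieb and Krauthgamer, does not provide a polynomial time algorithm. We have also not optimized the dependence on $\alpha$.
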